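# Reduction Rules for Vector Operators in the SMT Theory of Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SMT theory of sequences of Sheng et al. handles an operator either by a rule that reduces it to concatenation and length, or by array-style rules that say where each entry of its result comes from. We ask which operators admit the first treatment. For a fixed element domain with at least two elements and only equality, an operator has a quantifier-free reduction rule exactly when it is computable and its values are certified by boundedly many slice equations and entry disequations. We then classify, up to mutual reduction, all finite sets of *shuffles*, the operators that move entries by a Presburger index map without copying any. Each set is equivalent to a strided blend, to a strided blend with reversal, or to zip, and zip yields a rule for every computable rearrangement. Satisfiability under a binary bound on lengths and integers is NP-complete in the first two cases and PSPACE-complete in the third. Our constructions of rules use the recent theorem that word equations with lengths define multiplication.

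## 1 Introduction

Vector libraries offer many more operations than a solver can support natively. Sheng et al. [16] show two ways of adding an operator to a solver for sequences. Their calculus $\mathsf{BASE}$ uses *reduction rules*: a constraint $x\approx\mathsf{update}(y,i,z)$ is replaced by finitely many cases, each consisting of concatenation and length constraints with fresh variables. Their calculus $\mathsf{EXT}$ keeps the operator and traces each entry of the result back to the arguments.

A reduction rule needs no new solving machinery. This suggests two questions. Which operators have such a rule? And if an operator has none and is built in natively, which other operators does it provide? We answer the first question for all operators and the second for shuffles. Throughout, the element domain is fixed, has at least two elements, and carries only equality.

1. An operator has a rule exactly when it is computable and has certificates of bounded size (Theorem 1).
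2. Every finite set of shuffles is equivalent to exactly one of $\{\mathsf{blend}_d\}$, $\{\mathsf{blend}_d,\mathsf{rev}\}$, where $d\ge1$, and $\{\mathsf{zip}\}$. Its class is computable (Theorem 2).
3. With zip and containment, the theory existentially defines every recursively enumerable relation that is invariant under renaming elements (Theorem 3).
4. Bounded satisfiability is PSPACE-complete for the class of zip and NP-complete for all other classes (Theorem 4).

For example, reversal has no rule, but it acquires one from the order-preserving operator that drops every second entry.

Section 2 fixes notation. Section 3 treats reduction rules, Section 4 shuffles, and Section 5 complexity. Full proofs are in the appendix.

**Related work:** Solvers reduce extended string functions using bounded quantifiers [15]. Our rules, like those displayed in [16], have no universal quantifiers. Karhumäki, Mignosi and Plandowski [10] proved inexpressibility results for word equations by overwriting a class of linked positions, and Day et al. [5] extended this line of work to length constraints. Our lower bounds adapt their idea. Their tools give necessary conditions for expressibility. We know of no earlier exact criterion, or classification of the operators that can be added.

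Word equations with length constraints were recently shown to be undecidable. See Gambhir [8], and Mansutti and Starchak [11], who also credit an announcement by Li. That work determines which relations between *lengths* are definable. We use it to study relations between *contents*.

The result closest to Lemma 1 is due to Shibata and Bannai [17], who turn a system of substring equations determining a word into a bidirectional macro scheme at most four times as large. Our proof combines a discrete form of Gaboriau's independent generators [7], Dénes's observation on products of transpositions [6], and a first-return argument.

The NP bound rests on the orbit-counting algorithm of Agol, Hass and Thurston [1]. For plain word equations it goes back to Plandowski and Rytter [14]. Simulating machines by affine maps is classical [4, 9], and we use the rational-base expansions of [2]. Mayer [13] compares strided copying with interleaving as ways of compressing a single word.

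## 2 Preliminaries

We use the theory $T_{\mathsf{Seq}}$ of [16]. Its signature $\Sigma_{\mathsf{Seq}}$ has linear integer arithmetic, $\epsilon$, $\mathsf{unit}$, length, concatenation, $\mathsf{nth}$, $\mathsf{update}$ and $\mathsf{extract}$. Out-of-bounds values of $\mathsf{nth}$ are unspecified. We write $xy$ for concatenation and $x[i]$ for an entry, counting from $0$. A *slice* is a contiguous subsequence.

The element domain $E$ is $\mathbb N$ or an initial segment of $\mathbb N$ with at least two members. An element counts as a sequence of length one. A tuple $\bar a=(x_1,\dots,x_r,\bar n)$ of sequences and integers has *shape* $(|x_1|,\dots,|x_r|,\bar n)$ and *content* $x_1\cdots x_r$. A *relation* is a set of tuples of fixed sorts. It is *generic* if it is invariant under permutations of $E$.

An *operator* $f$ is a total function from tuples to sequences or integers, and its graph consists of the tuples $(f(\bar a),\bar a)$. Predicates are operators with integer values $0$ and $1$.

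A function definable in Presburger arithmetic is affine on each of finitely many sets given by linear inequalities and congruences. In particular, it is computable in polynomial time.

**Fact 1** ([11, Proposition 1.7 and Section 3]). *Over a two-letter alphabet, some system of word equations with linear length constraints has variables $X,Y,Z$ whose lengths in solutions are exactly the triples $(p,q,pq)$ with $p,q\in\mathbb N$.*

Replace the two letters by $\mathsf{unit}(a)$ and $\mathsf{unit}(b)$ with $a\not\approx b$. This creates no new lengths, since all other elements of a solution can be mapped to $a$. By the Davis–Putnam–Robinson–Matiyasevich theorem [12], every recursively enumerable relation on integers therefore has an existential definition in $T_{\mathsf{Seq}}$.

## 3 Reduction Rules

**Definition 1.** Let $F$ be a finite set of operators. A relation $R$ is *$F$-definable* if, for some quantifier-free $\theta$ over $\Sigma_{\mathsf{Seq}}\cup F$,
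$$R(\bar a)\iff\exists\bar k\;\theta(\bar a,\bar k)$$
in every interpretation with element domain $E$. An operator is *$F$-reducible* if its graph is $F$-definable. We omit $F$ when it is empty. We write $F\preceq F'$ if every member of $F$ is $F'$-reducible, and $F\equiv F'$ if also $F'\preceq F$.

The disjuncts of $\theta$ are the conclusions of a rule such as R-Update or R-Extract of [16], and $\bar k$ are its fresh variables. After flattening, an operator occurs only in positive literals $z\approx f(\bar x)$, so $\preceq$ is transitive.

### 3.1 Certificates

**Definition 2.** Let $\bar a\in R$ have content $w$. A *certificate* for $\bar a$ is a set of equations between slices of $w$ and disequations between entries of $w$, all at specified positions. They must hold in $w$, and every tuple of the same shape that satisfies them must lie in $R$. The *size* of a certificate is its number of constraints.

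**Theorem 1.** *A decidable relation is definable iff its members have certificates of bounded size. An operator is reducible iff it is computable and the members of its graph have certificates of bounded size.*

A certificate has no auxiliary sequences, so the proof must eliminate those of a rule. A *pairing* is a set of edges $\{p+t,q+t\}$, $0\le t<\ell$. Two visible positions may be linked by a very long path through auxiliary positions. The next lemma shows that all such links have a short description.

**Lemma 1.** *Let $H$ be a union of $k$ pairings on $[0,N)$, and let $n\le N$. The restriction to $[0,n)$ of connectivity in $H$ is generated by at most $4k+2$ pairings on $[0,n)$.*

*Example 1.* The operator $(x,n)\mapsto x^n$ is reducible: a nonempty result begins with $x$ and has period $|x|$. The length of the longest common prefix is also reducible, using one equation and at most one disequation.

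### 3.2 Operators Without Rules

*Example 2.* The operator mapping $(n,a,b)$ to the $n$th Thue–Morse word $t_n$ over $a,b$ is not reducible. Suppose $a\ne b$ and there is a certificate of size $K$. Its equations leave at most $2K+2$ classes of positions, since a class avoiding the two arguments and the disequations could be overwritten. By Lemma 1, $t_n$ is determined by $4K+2$ slice equations and $2K+2$ entries. It then has a bidirectional macro scheme of size at most $4(6K+4)$ [17]. But the smallest one has size $n+2$ for $n\ge2$ [3].

The implementation in [16] also supports reversal, containment, and replacement of a first occurrence. Reductions for these cannot be quantifier-free.

**Proposition 1.** *None of $\mathsf{rev}$, $\mathsf{contains}$ and $\mathsf{replace}$ is reducible.*

## 4 Shuffles

The rules Nth-Concat and Nth-Update of [16] locate the source of an entry using linear arithmetic. We consider all operators that can be described in this way and copy no entry.

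**Definition 3.** An operator $f$ is a *rearrangement* if each shape $s$ has a length $L_s$ and an index map $g_s$ such that, for every $\bar a$ of shape $s$ and content $w$,
$$|f(\bar a)|=L_s,\qquad f(\bar a)[i]=w[g_s(i)]\quad(0\le i<L_s).$$
It is a *computable rearrangement* if $L_s$ and $g_s(i)$ are computable from $s$ and $i$. It is a *shuffle* if they are Presburger-definable and every $g_s$ is injective.

| Shuffle | Result | Class |
|---|---|---|
| concatenation, extract, update, insert, remove, swap | as usual | $\{\mathsf{blend}_1\}\equiv\emptyset$ |
| $\mathsf{rev}(x)$ | $x$ reversed | $\{\mathsf{blend}_1,\mathsf{rev}\}$ |
| $\mathsf{blend}_d(x,y)$ | $x$, with $x[i]$ replaced by $y[i]$ when $d$ divides $i$ and $y[i]$ exists | $\{\mathsf{blend}_d\}$ |
| $\mathsf{bswap}_d(x)$ | each complete block of $d$ entries reversed | $\{\mathsf{blend}_d\}$ |
| $\mathsf{zip}(x,y)$ | $x[0]y[0]x[1]y[1]\cdots$, up to the shorter length | $\{\mathsf{zip}\}$ |
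| $\mathsf{evens}(x)$ | $x[0]x[2]x[4]\cdots$ | $\{\mathsf{zip}\}$ |

**Fig. 1.** Some shuffles and their classes under Theorem 2.

### 4.1 Classification

**Definition 4.** A position $i\in[0,L_s)$ is *$d$-regular* if $i+d<L_s$ and $g_s(i+d)-g_s(i)=\pm d$. A finite set $F$ of shuffles is *$d$-rigid* if the number of other positions is bounded over all $f\in F$ and all $s$. It is *$d$-rigid without reversal* if this remains true with $+d$ in place of $\pm d$. It is *rigid* if it is $d$-rigid for some $d\ge1$.

**Theorem 2.** *Let $F$ be a finite set of shuffles.*

1. *Suppose $F$ is rigid, and let $d$ be least such that it is $d$-rigid. Then $F\equiv\{\mathsf{blend}_d\}$ if $F$ is $d$-rigid without reversal, and $F\equiv\{\mathsf{blend}_d,\mathsf{rev}\}$ otherwise.*
2. *If $F$ is not rigid, then every computable rearrangement is $F$-reducible, and $F\equiv\{\mathsf{zip}\}$.*
3. *If $d\mid e$, then $\mathsf{blend}_d$ is $\{\mathsf{blend}_e\}$-reducible. If $d\nmid e$, it is not $\{\mathsf{blend}_e,\mathsf{rev}\}$-reducible. For no $e$ is $\mathsf{rev}$ $\{\mathsf{blend}_e\}$-reducible.*

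*These classes are pairwise distinct, and the class of $F$ is computable from its Presburger definitions.*

*Proof steps.* Around almost every point, the graph of an index map looks like a periodic partial injection of $\mathbb Z$. These injections can be imposed as constraints, composed and inverted. They can also be iterated, by linking a long fresh sequence to itself. A group-theoretic argument then shows that each is affine on residue classes that $F$ can address separately. Slopes $\pm1$ give the rigid classes. Any other slope lets the positions of a sequence act as the configurations of a machine.

*Example 3.* The index map of $\mathsf{bswap}_2$ exchanges $2j$ and $2j+1$. Applied after a shift by one, it fixes the even positions and moves the odd ones by two. Iteration pushes the odd positions out of any given range, which isolates the even positions and yields $\mathsf{blend}_2$. By Item 3, 32-bit byte swapping gives a rule for 16-bit byte swapping, but not conversely.

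### 4.2 Expressive Completeness

**Theorem 3.** *Let $F$ be a finite set of shuffles that is not rigid. A relation is $(F\cup\{\mathsf{contains}\})$-definable iff it is generic and recursively enumerable. If $E$ is finite, $\mathsf{contains}$ can be omitted. If $E$ is infinite, $\mathsf{contains}$ is not reducible to any finite set of rearrangements.*

## 5 Bounded Satisfiability

Rules obtained from Fact 1 may need enormous auxiliary sequences. The dividing line of Theorem 2 also appears when all sizes are bounded.

An instance of *bounded satisfiability for $F$* is a quantifier-free formula over $\Sigma_{\mathsf{Seq}}\cup F$ and a number $N$, with all numerals in binary. It asks for a satisfying interpretation over $E$ in which integer variables have absolute value at most $N$ and sequence variables have length at most $N$.

**Theorem 4.** *For a fixed finite set $F$ of shuffles, bounded satisfiability is NP-complete if $F$ is rigid and PSPACE-complete otherwise.*

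Neither this theorem nor our irreducibility results depend on Fact 1.

## 6 Conclusion

Bounded certificates and computability determine which vector operators have quantifier-free reduction rules. For shuffles, only a modulus, reversal, and a change of stride add expressive power. A change of stride also raises bounded satisfiability from NP-complete to PSPACE-complete.

We have not classified Presburger rearrangements that copy entries, such as the one that repeats each entry twice, although Theorem 1 applies to them. Element domains with further structure are also left open.

## References

1. I. Agol, J. Hass, W. Thurston. The computational complexity of knot genus and spanning area. *Trans. AMS* 358, 2006.
2. S. Akiyama, C. Frougny, J. Sakarovitch. Powers of rationals modulo 1 and rational base number systems. *Israel J. Math.* 168, 2008.
3. H. Bannai, M. Funakoshi, T. I, D. Köppl, T. Mieno, T. Nishimoto. A separation of $\gamma$ and $b$ via Thue–Morse words. *SPIRE*, 2021.
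4. J. H. Conway. Unpredictable iterations. *Proc. Number Theory Conference*, Boulder, 1972.
5. J. D. Day, V. Ganesh, N. Grewal, F. Manea. On the expressive power of string constraints. *POPL*, 2023.
6. J. Dénes. The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* 4, 1959.
7. D. Gaboriau. Générateurs indépendants pour les systèmes d'isométries de dimension un. *Ann. Inst. Fourier* 47, 1997.
8. S. Gambhir. Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897.
9. S. Jaax, S. Kiefer. On affine reachability problems. arXiv:1905.05114.
10. J. Karhumäki, F. Mignosi, W. Plandowski. The expressibility of languages and relations by word equations. *J. ACM* 47, 2000.
11. A. Mansutti, M. Starchak. Undecidability of word equations with length constraints via a ternary Euclidean algorithm. arXiv:2612.41401.
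12. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
13. M. G. Mayer. Copying along arithmetic progressions cannot simulate interleaving with polylogarithmic loss. arXiv:2611.20980.
14. W. Plandowski, W. Rytter. Application of Lempel–Ziv encodings to the solution of word equations. *ICALP*, 1998.
15. A. Reynolds, M. Woo, C. Barrett, D. Brumley, T. Liang, C. Tinelli. Scaling up DPLL(T) string solvers using context-dependent simplification. *CAV*, 2017.
16. Y. Sheng, A. Nötzli, A. Reynolds, Y. Zohar, D. Dill, W. Grieskamp, J. Park, S. Qadeer, C. Barrett, C. Tinelli. Reasoning about vectors using an SMT theory of sequences. *IJCAR*, 2022. arXiv:2205.08095.
17. H. Shibata, H. Bannai. String representation based on substring equation systems. arXiv:2604.04377.

## A Appendix

We begin with three helper lemmas. For a shuffle $f$, let $G_{f,s}\subseteq\mathbb Z^2$ be the graph of $g_s$. A *run with step $(a,b)$* is a set $\{(i+at,j+bt):0\le t<\ell\}$.

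**Lemma 2.** *Let $F$ be a finite set of shuffles.*

1. *For some computable $m\ge1$, every $G_{f,s}$ is a union of boundedly many runs with steps $(m,c)$, where $c$ ranges over a fixed finite set of nonzero integers.*
2. *If $F$ is $d$-rigid, every $G_{f,s}$ is a union of boundedly many runs with steps $(d,\pm d)$, computable from $s$ in polynomial time. Without reversal, the step $(d,d)$ suffices.*

*Proof.* For Item 1, let $m$ be a common multiple of the moduli and denominators in piecewise affine descriptions of the index maps. For fixed $s$, each piece is a union of at most $m$ runs. By injectivity, a run with $c=0$ is a single point and can be given another step.

For Item 2, cut each residue class modulo $d$ after every irregular position. On each segment the differences are $\pm d$, with constant sign because $g_s(i+2d)\ne g_s(i)$. The boundedly many cuts are Presburger functions of $s$. Without reversal, cut wherever the difference is not $+d$. ∎

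A *$d$-pairing* is a set of edges $\{p+dt,\;q+\sigma dt\}$, $0\le t<\ell$, with *sign* $\sigma=\pm1$. A word *respects* $(H,D)$ if its entries agree along each edge of the graph $H$ and differ on each pair in $D$.

**Lemma 3.** *Let $F$ be a finite set of rearrangements and $R$ an $F$-definable relation. There is $K$ such that each $\bar a\in R$ has a word $W$, beginning with its content, a graph $H$ on the positions of $W$, and a set $D$ of at most $K$ pairs, with these properties:*

1. *$W$ respects $(H,D)$.*
2. *Every word of length $|W|$ respecting $(H,D)$ begins with the content of a member of $R$ with the shape of $\bar a$.*

*If $F$ is a $d$-rigid set of shuffles, $H$ is a union of at most $K$ $d$-pairings. Without reversal, all have sign $+1$.*

*Proof.* For every $e_0\in E$, the definition of $R$ is valid when all out-of-bounds reads return $e_0$. Treat $e_0$ as another fresh variable. Flatten the formula, choose a satisfied disjunct of its disjunctive normal form, and fix the values of all integers and lengths. Let $W$ concatenate the values of all sequence and element variables, starting with those of $\bar a$.

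Each equation between sequences or elements now says that certain positions of $W$ agree. These form $H$. Each disequation between them holds because of lengths or because of one pair of positions, which we put in $D$. This gives both properties.

A core operator contributes boundedly many pairings, and each splits into $d$ $d$-pairings. For members of $F$, use Lemma 2 and split the runs at the boundaries between arguments. ∎

Given $d$ and $\ell$, the *view* of a position $u$ in $w$ is the word $(w[u+dt])_{-\ell\le t\le\ell}$, when these entries exist.

**Lemma 4.** *Let $F$ be $d$-rigid and $R$ be $F$-definable. There is $K'$ such that, for each $\bar a\in R$ with content $w$ and each $\ell\ge1$, some set $X$ of at most $K'\ell$ words has the following property. Every position $u$ with a view outside $X$ belongs to a set $U$ of positions such that:*

1. *Overwriting all of $U$ by any one element keeps the tuple in $R$.*
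2. *Every view of a position in $U$ is the view of $u$ or its reverse. Without reversal, it is the view of $u$.*

*Proof.* Take $W,H,D$ from Lemma 3, and pad $W$ arbitrarily so that all its positions have views. Mark the positions in $D$ and those on the first $\ell$ and last $\ell$ edges of each $d$-pairing. Let $X$ contain their views and the reverses of these, so $|X|\le12K\ell$.

An edge at an unmarked position carries its whole view to the other endpoint, reversed if the sign is $-1$. By induction along paths, the component of $u$ satisfies Item 2 and contains no marked position. It therefore avoids $D$ and can be overwritten. Let $U$ be its part in $w$. ∎

### A.1 Proof of Lemma 1

Regard $H$ as a multigraph. If it has a cycle, translate the cycle to the right until it uses the last edge of some pairing. Deleting that edge preserves the components. Repeating this, we may assume that $H$ is a forest.

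Let $\pi$ be the product of the transpositions given by the edges, applied pairing by pairing in increasing order of $t$. A transposition joining two cycles merges them. Hence the cycles of $\pi$ on $[0,N)$ are the components of $H$.

Call $i\in\mathbb Z$ a *break* of $\pi$ if $\pi(i+1)\ne\pi(i)+1$. Consider the factor given by one pairing, and let $\delta=q-p>0$.

- If $\delta\ge\ell$, the factor exchanges two blocks.
- If $\delta<\ell$, it translates $[q,q+\ell)$ by $-\delta$. It sends each point of $[p,q)$ to the point of $[p+\ell,q+\ell)$ congruent to it modulo $\delta$.

In both cases the factor has at most four breaks. The number of breaks is subadditive under composition, so $\pi$ has at most $4k$.

Let $\rho$ be the first-return map of $\pi$ on $J=[0,n)$. Its cycles are the classes of the restricted relation. Suppose $i,i+1\in J$ and $\rho(i+1)\ne\rho(i)+1$. Let $t\ge1$ be least such that $\pi^t(i)$ or $\pi^t(i+1)$ lies in $J$.

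If some $\pi^u(i)$ with $0\le u<t$ is a break, then $i$ is the first point of $J$ on the backward orbit of that break, counting the break itself. There are at most $4k$ such $i$. Otherwise $\pi^t(i+1)=\pi^t(i)+1$, and exactly one of these points lies in $J$. Then $\rho(i)=n-1$, which determines $i$.

So $\rho$ consists of at most $4k+2$ translations of intervals. These are the required pairings. ∎

### A.2 Proof of Theorem 1

Let $R$ be definable, and let $\bar a\in R$ have content $w$. Apply Lemma 3 with $F=\emptyset$ and $d=1$. Lemma 1 gives at most $4K+2$ slice equations saying that $w$ is constant on each component of $H$. At most $2K$ components meet $D$. From each of these that meets $w$, choose a representative in $w$. Add all true equations and disequations between representatives.

Suppose $w'$ satisfies these constraints. Some permutation $\nu$ of $E$ maps the entries of $w$ at the representatives to those of $w'$. Fill the components meeting $w$ according to $w'$, and fill the others with the $\nu$-images of their old values. The resulting word respects $(H,D)$. So the constraints form a certificate, of size $O(K^2)$.

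Conversely, let $R$ be decidable, with certificates of size at most $K$. Then $R$ is generic. Call a set of in-bounds constraints *valid* for a shape if all tuples of that shape satisfying it lie in $R$. Validity is decidable, since by genericity it suffices to test contents whose entries are smaller than their length. By Fact 1, validity is a definable relation between the shape and the integers describing the constraints. We define $R$ by guessing at most $K$ constraints, requiring validity, and imposing them with $\mathsf{extract}$ and $\mathsf{nth}$.

Finally, a definable graph is recursively enumerable, so a reducible operator is computable. A computable operator has a decidable graph. ∎

### A.3 Proof of Proposition 1 and of the Negative Parts of Theorem 2

Let $n$ be large and $\ell=\lceil2\log_2n\rceil$. Choose $x,y\in\{0,1\}^n$ independently and uniformly. We use views with step $e$, and call $i$ *inner* if $e\ell\le i<n-e\ell$. Two distinct inner positions of one of these words have equal views with probability $2^{-2\ell-1}$.

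**Blends.** Let $d\nmid e$ and $z=\mathsf{blend}_d(x,y)$. Let $i$ be an inner multiple of $d$. No two consecutive $t$ both satisfy $d\mid et$, so the view of $z$ at $i$ contains at least $\ell$ entries of $x$. It equals the view of $y$ at $i$, or its reverse, with probability at most $2^{1-\ell}$. By a union bound, we can fix $x,y$ so that this never happens and all inner views of $y$ differ.

Suppose the graph of $\mathsf{blend}_d$ is definable from the $e$-rigid set $\{\mathsf{blend}_e,\mathsf{rev}\}$. There are more than $K'\ell$ inner multiples of $d$, so Lemma 4 applies to $y$ at one of them, say $i$. Changing $y[i]$ must change $z[i]$. Hence $U$ contains position $i$ of $z$, contradicting Item 2 of the lemma.

**Reversal.** An inner view of $x$ is a palindrome with probability $2^{-\ell}$. Fix $x$ whose inner views are distinct and are not palindromes. The set $\{\mathsf{blend}_e\}$ is $e$-rigid without reversal. If it defined $\mathsf{rev}$, the same argument would give an inner $i$ whose view equals that of $\mathsf{rev}(x)$ at $n-1-i$. That view would be a palindrome.

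**Containment.** Now take step $1$ and $\ell=2\lceil3\log_2n\rceil$. Let $x$ consist of $n$ blocks $01c_j1$, with random bits $c_j$. Two views at distinct positions of the form $4j+1$, both lying within $x$, agree with probability at most $n^{-3}$. Fix $x$ for which they all differ. This word does not contain $00$. If $\mathsf{contains}$ were reducible, Lemma 4 would let us overwrite by $0$ a set containing some position $4j+1$, without changing the answer. This leaves the argument $00$ unchanged and creates an occurrence of it, a contradiction.

**Replacement.** For nonempty $y$, we have $\mathsf{replace}(x,y,\epsilon)=x$ iff $y$ does not occur in $x$. Occurrence is definable by $x\approx kyk'$. So a rule for $\mathsf{replace}$ would give one for $\mathsf{contains}$. ∎

### A.4 Periodic Patterns

Fix a finite set $F$ of shuffles. For Theorem 4 we need definitions that avoid Fact 1. Call $R$ *constructible* if
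$$R(\bar a)\iff\exists\bar k\;\theta(\bar a,\bar p,\bar k),$$
where $\theta$ is quantifier-free over $\Sigma_{\mathsf{Seq}}\cup F$, the integers $\bar p$ are computed from the shape of $\bar a$ in polynomial time, and $\bar k$ are sequences whose lengths are fixed by $\bar p$. Constructible relations, applied to slices determined by $\bar p$, may be used as conjuncts of $\theta$. By Fact 1, constructible relations are $F$-definable.

A *pattern* is a nonempty partial injection $\varphi$ of $\mathbb Z$ whose graph is invariant under translation by some $(m,c)$ with $m\ge1$. We call $m$ a *period* of $\varphi$. Injectivity gives $c\ne0$. Define
$$R_\varphi(x,u,y,v)\iff x[i-u]=y[j-v]\ \text{ for all }(i,j)\in\varphi\text{ for which both entries exist.}$$
Thus $x$ and $y$ occupy *windows* of $\mathbb Z$ starting at $u$ and $v$. The pattern is *available* if $R_\varphi$ is constructible. For $a\ge1$ and $b\ne0$, let $\chi_{a,b}=\{(at,bt):t\in\mathbb Z\}$. Let $\mathcal D$ be the set of $p$ for which $\chi_{p,p}$ is available.

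**Lemma 5.**

1. *Translates, inverses and nonempty compositions of available patterns are available.*
2. *If $\chi_{ka,kb}$ is available, so is $\chi_{a,b}$.*
3. *$\mathcal D$ contains $1$ and is closed under divisors and least common multiples.*
4. *The least period of the domain of an available pattern lies in $\mathcal D$.*

*Proof.* Translates and inverses are immediate. For $\psi\circ\varphi$, insert a fresh sequence whose window contains the $\varphi$-image of the first window, and impose $R_\varphi$ and $R_\psi$. A window of linear size suffices, as $|\varphi(i)|=O(|i|+1)$. Each fresh position is tied to at most one position on either side, so exactly the constraints of $\psi\circ\varphi$ result.

Item 2 holds because $\chi_{a,b}$ is a union of $k$ translates of $\chi_{ka,kb}$. A slice equation gives $\chi_{1,1}$, and the rest of Item 3 follows from Items 1 and 2.

For Item 4, let the domain $P$ of $\varphi$ have least period $p$. The identity on $P$ is $\varphi^{-1}\circ\varphi$. Composing finitely many of its translates gives the identity on
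$$\bigcap_{a\in P}(P-a)=\{t:P+t\subseteq P\}=p\mathbb Z.\qquad∎$$

**Lemma 6.** *Let $\gamma$ be an available pattern invariant under $(m,m)$, with $\gamma(i)\equiv i\pmod m$ on its domain. If its set $P$ of fixed points is nonempty, then the identity on $P$ is available.*

*Proof.* Let $\tau(i)=\gamma(i)-i$, which depends only on $i$ modulo $m$, and let $T=\max|\tau|$. Given $x,u,y,v$, choose $r$ such that both windows lie in $[-r,r]$. Let $k=2r+1$, and let $B$ be the least multiple of $m$ exceeding $(k+1)T+2r$.

Take a fresh sequence $z$ with positions labelled by $[-r,kB+r]$. Impose $R_\gamma(z,-r,z,-r-B)$, which links label $i$ to label $\gamma(i)+B$. Require that $x$ and $y$ are the slices of $z$ starting at labels $u$ and $v+kB$. These slices are disjoint.

Labels outside the domain of $\gamma$ are unlinked. The class of any other label $i$ is the part of $i+(B+\tau(i))\mathbb Z$ in range. Its step exceeds $2r$, so it meets each slice at most once. Label $i$ of the first slice is linked to label $j+kB$ of the second iff, for some integer $t$,
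$$t(B+\tau(i))=kB+j-i.$$
The left side exceeds $kB+2r$ when $t>k$, and is below $kB-2r$ when $t<k$. So $t=k$ and $k\tau(i)=j-i$. As $|j-i|<k$, this says that $i\in P$ and $j=i$. ∎

**Lemma 7.** *Let $\varphi$ be an available pattern with period $m$ and $\varphi(0)=0$. Let $d$ be the largest divisor of $m$ in $\mathcal D$. Then the restriction of $\varphi$ to $d\mathbb Z$ is an available pattern $\chi_{d,b}$.*

*Proof.* Items 3 and 4 of Lemma 5 give the following.

$(\ast)$ If the domain of an available pattern is invariant under adding $m$, then it is invariant under adding $d$.

So $\varphi$ is defined on all of $d\mathbb Z$. Let $\varphi_0=\varphi\circ\chi_{d,d}$ and $c=\varphi(m)$. Let $q$ be the least period of the image of $\varphi_0$. Then $q\in\mathcal D$, $q\mid c$, and the image contains $q\mathbb Z$. The domain of $\chi_{q,q}\circ\varphi_0$ contains $0$ and is invariant under adding $m$. By $(\ast)$, it is $d\mathbb Z$. Thus $\varphi_0$ is a bijection from $d\mathbb Z$ to $q\mathbb Z$.

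Let $\Gamma$ be the group of available permutations of $d\mathbb Z$ that commute with adding $m$. It contains the translations of $d\mathbb Z$. We show that it contains nothing else. Let $\mu(\gamma)$ be the mean of $\gamma(i)-i$ over $d\mathbb Z\cap[0,m)$. Since $\gamma$ permutes these residues modulo $m$, the map $\mu$ is a homomorphism into $d\mathbb Z$. It sends translation by $t$ to $t$. It therefore suffices to show that its kernel $\Gamma_0$ is trivial.

Suppose $\gamma\in\Gamma_0$ fixes each residue modulo $m$. Lemma 6 applies to $i\mapsto\gamma(i)-\gamma(0)$, and by $(\ast)$ this map fixes all of $d\mathbb Z$. So $\gamma$ is a translation, and hence the identity. Thus $\Gamma_0$ acts faithfully on the residues and is finite.

Let $O$ be the $\Gamma_0$-orbit of $0$. As $\Gamma_0$ is normal, the orbit of $i$ is $O+i$. If $i\in O$, then $O+i=O$, and finiteness gives $i=0$. So all orbits are singletons, and $\Gamma_0$ is trivial.

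Now $i\mapsto\varphi_0^{-1}(\varphi_0(i)+q)$ belongs to $\Gamma$, so it is translation by some $t$. Hence $\varphi_0^{-1}(jq)=jt$ for all $j$. Surjectivity gives $t=\pm d$, and $\varphi_0=\chi_{d,\pm q}$. ∎

From now on, $m$ is the number in Lemma 2.

**Lemma 8.** *Let $f\in F$, and let $B_s\subseteq[0,L_s)$ be sets of unbounded size. There is an available pattern $\varphi$ with period $m$ and $\varphi(0)=0$ such that, for every $r$, there are $s$ and $i\in B_s$ for which $G_{f,s}-(i,g_s(i))$ agrees with $\varphi$ on $[-r,r]^2$.*

*Proof.* Call $P\in G_{f,s}$ *$r$-clean* if the box $P+[-r,r]^2$ satisfies three conditions: it lies in $[0,L_s)\times[0,|w|)$, it contains no endpoint of a run, and all runs meeting it have the same step.

For fixed $r$, only boundedly many points are not clean. For the first two conditions, this follows from injectivity and the bound on the number of runs. For the third, runs with different steps lie on nonparallel lines with slopes in a fixed finite set. Only boundedly many lattice points are within distance $r$ of two such lines.

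For each $r$, choose an $r$-clean point with first coordinate in some $B_s$, and translate it to the origin. Along a subsequence, the step $(m,c)$ is constant and the translated graphs converge pointwise to a set $\varphi$. This is a partial injection containing $(0,0)$. Cleanness makes it invariant under $(m,c)$.

It remains to show availability. For every $r$ there are $s$ and $(i_0,j_0)\in G_{f,s}$ whose $r$-box lies in the rectangle and shows the pattern $\varphi$. This condition is Presburger, so a witness can be chosen as a Presburger function of $r$. Given $x,u,y,v$, take $r$ with both windows in $[-r,r]$, and take a fresh tuple $\bar a$ of shape $s$. Require that $x$ is the slice of $f(\bar a)$ at $i_0+u$, and that $y$ is the slice of the content of $\bar a$ at $j_0+v$. Since $G_{f,s}$ is a matching, this is solvable exactly when $R_\varphi(x,u,y,v)$ holds. ∎

**Lemma 9.** *Suppose no $\chi_{a,b}$ with $|b|\ne a$ is available. Let $d$ be the largest divisor of $m$ in $\mathcal D$. Then $F$ is $d$-rigid. Moreover, either $F$ is $d$-rigid without reversal or $\chi_{1,-1}$ is available.*

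*Proof.* If $F$ is not $d$-rigid, apply Lemma 8 to the irregular positions of a suitable $f$. Lemma 7 and the hypothesis give $\varphi(d)=\pm d$. Taking $r=d$ shows that one of those positions is regular, a contradiction.

If $F$ is not $d$-rigid without reversal, argue in the same way with the positions at which $g_s(i+d)=g_s(i)+d$ fails. Now $\varphi(d)=-d$. So $\chi_{d,-d}$ is available, and hence so is $\chi_{1,-1}$. ∎

### A.5 Computing with One Slope

**Lemma 10.** *If some $\chi_{a,b}$ with $|b|\ne a$ is available, then every computable rearrangement is $F$-reducible, and bounded satisfiability for $F$ is PSPACE-hard.*

*Proof.* Compose the pattern with itself, cancel common factors, and invert if necessary. This gives an available $\chi_{\alpha,\beta}$ with coprime $\alpha>\beta\ge1$.

**Machines.** A *sweeping machine* is deterministic, with finitely many states and a tape of $M$ digits from $[0,\alpha)$. It passes from left to right using transitions $(q,a)\mapsto(q',a')$. At the right end it changes state from $q$ to $\eta(q)$ and starts again, unless $\eta(q)=\mathsf{halt}$.

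Such a machine simulates a Turing machine with a constant factor of extra space. Divide the tape into blocks of $k$ digits, read cyclically. The first digit of a block flags the head. The others encode a symbol, with zeros for the blank, and the first cell carries a mark. One sweep reads the flagged block and the last block. The next can rewrite the flagged block, move the flag one block right, or rotate all symbols one block right while leaving the flag in place. The last action simulates a left move. At the end, the machine rotates until the marked cell is first, and clears the flag.

The input may also be given as raw digits followed by zeros. A sweep can insert $k-1$ digits at the left end or after the flagged block, shifting the rest to the right. This turns the next raw digit into a block, to which the flag moves. The machine repeats this until only zeros remain.

For $n\in\mathbb N$, put $n_0=n$ and $n_{t+1}=\beta\lfloor n_t/\alpha\rfloor$. This sequence decreases strictly until it reaches $0$. The *digits of $n$* are the residues $n_t\bmod\alpha$, and $n$ is computable from them. So every computable $h:\mathbb N\to\mathbb N$ has a sweeping machine that turns the digits of $n$ into a tape encoding just $h(n)$, whenever $M$ is a multiple of $k$ above a computable bound in $n$.

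**Configurations as positions.** View the tape as a queue $\bar c=(c_0,\dots,c_{M-1})$, where $c_0$ is read next and written digits are appended. Put
$$\langle\bar c\rangle=\sum_{j<M}c_j\alpha^j\beta^{M-1-j},\qquad C=M\alpha^M,\qquad\Theta=C(\beta^M+1).$$
Then $\langle\bar c\rangle<C$. The encoding is injective: its residue modulo $\alpha$ determines $c_0$, and the other digits follow by subtracting that term and dividing by $\alpha$.

Take a sequence $u_q$ of length $2C\alpha^M$ for each state $q$, and for $q=\mathsf{load}$ and $q=\mathsf{halt}$. After $t$ steps of a sweep, state $q$ with queue $\bar c$ is represented by position
$$C\alpha^{M-t}\beta^t+\langle\bar c\rangle$$
of $u_q$. This position is at least $\Theta$ iff $t<M$. Link positions as follows, whenever the target is in bounds.

1. For a transition $(q,a)\mapsto(q',a')$, link each $p\ge\Theta$ of $u_q$ with $p\equiv a\beta^{M-1}\pmod\alpha$ to position $(p-a\beta^{M-1})\beta/\alpha+a'\alpha^{M-1}$ of $u_{q'}$.
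2. For a digit $a$, link each $p\ge\Theta$ of $u_{\mathsf{load}}$ with $p\equiv a\pmod\alpha$ to position $(p-a)\beta/\alpha+a\alpha^{M-1}$ of $u_{\mathsf{load}}$.
3. For $q\ne\mathsf{halt}$, link each $p<\Theta$ of $u_q$ to position $p+C(\alpha^M-\beta^M)$ of $u_{\eta(q)}$. Here $\eta(\mathsf{load})$ is the initial state.

Equality along these links is expressed by a fixed number of slice equations and instances of $R_{\chi_{\alpha,\beta}}$. Substitution shows that links 1 and 3 follow the machine.

Link 2 loads the input. Let $n<M$ have digits $c_j$. After $t\le M$ links, position $C\alpha^M+n$ of $u_{\mathsf{load}}$ has moved to
$$C\alpha^{M-t}\beta^t+n_t+\sum_{j<t}c_j\alpha^{M-t+j}\beta^{t-1-j}.$$
This follows by induction, since for $t<M$ every term except $n_t$ is divisible by $\alpha$. As $n_M=0$, the next link leads to the initial configuration on the digits of $n$.

Each position has at most one outgoing link, and those of $u_{\mathsf{halt}}$ have none. Consequently, two positions whose paths reach $u_{\mathsf{halt}}$ are connected iff their paths end at the same position.

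**Rearrangements.** Let $f$ be a computable rearrangement. Enumerate the shapes $s$, and assign them consecutive intervals of $\mathbb N$ of lengths $L_s+|w|+1$, starting at offsets $o_s$. Define
$$h(o_s+i)=g_s(i)\quad(i<L_s),\qquad h(o_s+L_s+j)=j\quad(j\le|w|).$$
Take the machine for $h$. Given $s$, compute an $M$ that is large enough for every number in its interval.

To express $z=f(\bar a)$, impose the links and $|z|=L_s$, and require $zw$ to be the slice of $u_{\mathsf{load}}$ at $C\alpha^M+o_s$. Two positions of $zw$ are connected iff their $h$-values agree. So the constraints are solvable iff $z[i]=w[g_s(i)]$ for all $i$. All parameters are computable from $s$, and Fact 1 gives a definition.

**Hardness.** Fix a sweeping machine that decides a PSPACE-complete language on a tape of polynomial length, and ends with an all-zero tape iff it rejects. Impose the links. Require the entry at the initial configuration to differ from $u_{\mathsf{halt}}[C\alpha^M]$. This is satisfiable iff the machine accepts. Since $R_{\chi_{\alpha,\beta}}$ is constructible, all integers and lengths, and thus a bound $N$, are computable in polynomial time. ∎

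### A.6 Proof of Theorem 2

By Lemma 2, a $d$-rigid shuffle is reducible to any set for which $\chi_{d,d}$ and $\chi_{1,-1}$ are available. Each run is imposed on two slices, using $\chi_{d,d}$ or $\chi_{1,-1}\circ\chi_{d,d}$. Without reversal, $\chi_{d,d}$ suffices.

The pattern $\chi_{d,d}$ is available from $\mathsf{blend}_d$. Intersect the windows, trim the left end to a multiple of $d$, and impose $\mathsf{blend}_d(x',y')\approx x'$ on the resulting slices. Likewise, an equation $x'\approx\mathsf{rev}(y')$ gives $\chi_{1,-1}$. Hence every $d$-rigid set reduces to $\{\mathsf{blend}_d,\mathsf{rev}\}$, and to $\{\mathsf{blend}_d\}$ if it is $d$-rigid without reversal.

If $d\mid e$, then $\{\mathsf{blend}_d\}$ is $e$-rigid without reversal. Together with Section A.3, this proves Item 3.

If $F$ is not rigid, Lemmas 9 and 10 make every computable rearrangement $F$-reducible. The set $\{\mathsf{zip}\}$ is not rigid. On two arguments of length $n$, the difference $g_s(i+d)-g_s(i)$ is $d/2$ for even $d$, and has absolute value at least $n-d$ for odd $d$. This proves Item 2.

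Let $F$ be $e$-rigid. By Item 3, $\mathsf{blend}_{e+1}$ is not $F$-reducible. So, by Lemma 10, the hypothesis of Lemma 9 holds. For the $d$ of that lemma, $F$ is $d$-rigid and $\mathsf{blend}_d$ is $F$-reducible. Item 3 gives $d\mid e$, so $d$ is least. If $F$ is not $d$-rigid without reversal, Lemma 9 also makes $\mathsf{rev}$ $F$-reducible. This proves Item 1. The classes are distinct by Items 2 and 3.

To compute the class, it suffices to test both forms of $d$-rigidity for the divisors $d$ of $m$. The exceptional positions form a Presburger family of finite sets. Each is a union of boundedly many progressions with one computable step. Their sizes are unbounded iff they contain arbitrarily long progressions with that step, and this is a Presburger sentence. ∎

### A.7 Proof of Theorem 3

Definable relations are recursively enumerable, as we may let out-of-bounds reads return $0$ and search for witnesses. They are generic, since a permutation of $E$ maps interpretations to interpretations.

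For the converse, we first define the property that the entries of $y$ are distinct. For finite $E$, a length bound and finitely many disequations suffice. For infinite $E$, take a fresh element $a$. Let $t$ concatenate the blocks $a\,\mathsf{update}(y,i,y[j])$ over all $i<j<|y|$. This is a computable rearrangement of $(a,y)$, so it is $F$-reducible. Require that $t$ does not contain $ay$. If $y[i]=y[j]$, one block equals $ay$, and the requirement fails. If the entries are distinct, choose $a$ outside $y$. An occurrence of $ay$ must then be a whole block, and there is none.

Let $\mathsf{pick}(y,n)$ decode $n$ as a word $c$ over $[0,|y|)$ and return $y[c_0]y[c_1]\cdots$, or $\epsilon$ if $n$ is not such a code. This is also a computable rearrangement.

Let $R$ be generic and recursively enumerable. A tuple of shape $s$ and content $w$ lies in $R$ iff there are $y$ with distinct entries and $n$ such that $w=\mathsf{pick}(y,n)$, and $n$ codes a word over $[0,|y|)$ that is the content of a member of $R$ of shape $s$. This holds because $j\mapsto y[j]$ extends to a permutation of $E$. The condition on $(s,n,|y|)$ is definable by Fact 1.

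Finally, let $E$ be infinite, and suppose $\mathsf{contains}$ reduces to a finite set of rearrangements. Apply Lemma 3 to a sequence $x$ of more than $2K$ distinct entries and an element $a$ absent from $x$. The positions of $x$ lie in different components, so one of these components avoids $D$. Overwriting it by $a$ creates an occurrence without changing the answer, a contradiction. ∎

### A.8 Proof of Theorem 4

NP-hardness comes from the Boolean structure. If $F$ is not rigid, PSPACE-hardness follows from Lemmas 9 and 10.

For the upper bounds, flatten the formula. Each operator increases lengths and integers at most linearly, so their values for the new variables have polynomially many bits. For each pair of $\mathsf{nth}$-terms, add the implication that equal arguments give equal values. Out-of-bounds reads can then be left unconstrained.

Guess truth values for the atoms, all integers and lengths, and a pair of positions witnessing each disequation not settled by lengths. Guess the entries at these positions. After renaming elements, they have polynomial size. Check the Boolean structure, the arithmetic, the length conditions and the witnesses.

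The equations define a graph $H$ as in Lemma 3. The guess extends to a model iff no two witness positions with different entries are connected in $H$. Vertices have polynomial size and adjacency can be tested in polynomial time. Savitch's theorem therefore gives membership in PSPACE.

If $F$ is $d$-rigid, Lemma 2 gives $H$ in polynomial time as a union of $d$-pairings. Renumber the positions by listing the residue classes modulo $d$ one after another. Each $d$-pairing becomes an order-preserving or order-reversing bijection between two intervals. Agol, Hass and Thurston [1] count the orbits of $k$ such bijections on $[1,n]$ in time polynomial in $k\log n$. Two positions are connected iff adding the single edge between them leaves this count unchanged. So the guess can be checked in polynomial time, and the problem is in NP. ∎
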